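# Minimax estimation of a regression function and its derivatives in a periodic errors-in-variables model with finitely many lost frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=f(X-W)+\xi$, where $f$ is $1$-periodic, $X$ is uniform, $W$ has a known density $g$, and $X,W,\xi$ are independent. Suppose that finitely many Fourier coefficients of $g$ vanish and that the others are of order $|\ell|^{-\delta}$. The conditional mean of $Y$ no longer determines $f$, yet $f$ can still be estimated at a polynomial rate. When the zeros are $\pm m,\pm2m,\dots,\pm Km$, the minimax mean integrated squared error for $f^{(d)}$, over a Hölder ball of smoothness $s>\max(d,1/2)$, has exact order
$$n^{-2(s-d)/(2s+2\delta+1)}+n^{-s/(2s+\delta)}+n^{-1/(K+2)}.$$
The lower bound is for Gaussian noise. The upper bound holds for any centered noise with known variance and $2K+4$ moments, its law being otherwise unknown. We also obtain polynomial rates, which we prove optimal only in some cases, for arbitrary finite zero sets and for noise with only two moments.

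## 1 Motivations

We observe $n$ independent copies $(Y_1,X_1),\dots,(Y_n,X_n)$ of a pair satisfying
$$Y=f(Z)+\xi,\qquad X=Z+W \pmod 1. \tag{1.1}$$
The variables $X,W,\xi$ are independent, $X$ is uniform on $[0,1]$, $W$ has a known density $g$, and $\mathbb E\xi=0$. This is a periodic Berkson model. The target is the derivative $f^{(d)}$, $d\ge0$, of the unknown $1$-periodic function $f$.

Chesneau [3] studies (1.1) when every Fourier coefficient of $g$ is of order $(1+|\ell|)^{-\delta}$. For $f$ of smoothness $s$, his wavelet estimators have mean integrated squared error (MISE) at most of order
$$v_n=n^{-2(s-d)/(2s+2\delta+1)},$$
with a logarithmic loss for adaptation. They need only two moments of $\xi$, and they divide by the Fourier coefficients of $g$.

**What happens if some of these coefficients are zero?** Since $\mathbb E(Y\mid X)=(g\star f)(X)$, the corresponding coefficients of $f$ disappear from the conditional mean. In periodic density deconvolution or white noise deconvolution, one such zero rules out consistent estimation. In (1.1), however, $W$ acts inside $f$. The data also carry information on $g\star f^2$, $g\star f^3,\dots$, and taking powers moves lost frequencies to visible ones.

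We determine the cost of this recovery. For zeros at $\pm m,\dots,\pm Km$, under the assumptions stated in the abstract, two terms are added to $v_n$.

- The term $n^{-1/(K+2)}$ arises because a cosine at frequency $m$ can be shifted without changing the first $K+1$ conditional moments of $Y$.
- The term $n^{-s/(2s+\delta)}$ is nonparametric, although only finitely many coefficients are missing. A fast oscillation in $f$ can cancel the low-frequency traces of the lost component in any fixed number of conditional moments.

Earlier nonparametric estimators for Berkson models work through the conditional mean [5, 12, 13] or use an instrument [14]. The papers [3, 13, 14] explicitly exclude zeros. Isolated zeros have been treated for deconvolution on the line [2, 6], where they do not destroy injectivity. On the circle, [9] treats small nonzero coefficients. Second conditional moments are used for parametric Berkson models in [16], and removing independent noise by joint cumulants goes back to Geary [8]. Unions of arcs are recovered from incomplete exact Fourier data in [4, 7]. Our lower bounds use moment matching, as in [1, 10]. We know of no earlier minimax result for (1.1) with a noninjective convolution.

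Section 2 states the assumptions and Section 3 the function class. The estimator is built in Section 4, the results are in Section 5, and the proofs are in Section 6.

## 2 Assumptions and notations

Functions are defined on $\mathbb T=\mathbb R/\mathbb Z$. We write $e_\ell(x)=e^{2\mathrm i\pi\ell x}$, $\langle\ell\rangle=(1+\ell^2)^{1/2}$ and
$$\mathcal F(h)(\ell)=\int he_{-\ell},\qquad \|h\|_{H^t}^2=\sum_{\ell}\langle\ell\rangle^{2t}|\mathcal F(h)(\ell)|^2 .$$

We assume that $\Lambda=\{\ell:\mathcal F(g)(\ell)=0\}$ is finite and nonempty, and that for some $\delta,c_g,C_g>0$,
$$c_g\langle\ell\rangle^{-\delta}\le|\mathcal F(g)(\ell)|\le C_g\langle\ell\rangle^{-\delta},\qquad \ell\notin\Lambda. \tag{2.1}$$
For example,
$$\mathcal F(g)(\ell)=\frac{2/7}{1+\ell^2}+(-1)^\ell\frac{5/7}{1+4\ell^2} \tag{2.2}$$
defines a mixture of two wrapped Laplace densities with $\delta=2$ and $\Lambda=\{\pm1\}$.

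The set $\Lambda$ is symmetric and does not contain $0$. Put
$$L=\max\Lambda,\quad m=\gcd\Lambda,\quad K=L/m,\quad \bar\Lambda=\{\pm m,\dots,\pm Km\}\supseteq\Lambda .$$
Let $K'$ be the largest integer such that $\Lambda$ contains $\{m',2m',\dots,K'm'\}$ for some $m'\ge1$. Then $1\le K'\le K$.

Let $V$ be the space of real trigonometric polynomials with spectrum in $\bar\Lambda$. Its elements have mean zero. Let $\Pi$ be the Fourier projection onto the frequencies in $\bar\Lambda$, and $\Pi^\perp=\mathrm{Id}-\Pi$.

The law of $\xi$ is unknown. We use one of two assumptions, with $C_\xi$ known.

- **(A)** $\sigma^2=\mathbb E\xi^2$ is known, as in the thresholds of [3], and $\mathbb E\xi^{2K+4}\le C_\xi$.
- **(B)** $\mathbb E\xi^2\le C_\xi$.

## 3 Besov balls

Fix an even function $\vartheta\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. For $N\ge1$ set
$$\Phi_Nh=\sum_\ell\vartheta(\ell/N)\mathcal F(h)(\ell)e_\ell,\qquad \|h\|_{B^s}=\|h\|_\infty+\sup_{N\ge1}N^s\|h-\Phi_Nh\|_\infty .$$
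This is a norm on the Hölder–Zygmund space $B^s=B^s_{\infty,\infty}$. We denote by $B^s(M)$ the ball of real functions of norm at most $M$. The index $s$ measures the smoothness of $f$, so the index used in [3] is our $s-d$.

We use four standard facts.

1. $B^s(M)$ is compact for the uniform norm.
2. Multiplication by a smooth function is bounded on $B^s$, with a bound depending on finitely many of its derivatives.
3. $|\Phi_Nh|\le C\mathcal Mh$, where $\mathcal M$ is the Hardy–Littlewood maximal operator.
4. If $N\ge1$ and $\|h^{(i)}\|_\infty\le N^i$ for $0\le i\le\lfloor s\rfloor+1$, then $\|h\|_{B^s}\le CN^s$.

## 4 Estimators

Let $f\in B^s(M)$ with $s>\max(d,1/2)$. Set
$$k=K+2,\quad\eta_n=n^{-1/2}\ \text{ under (A)};\qquad k=K+3,\quad\eta_n=(\ln n)^{2k+1}n^{-1/2}\ \text{ under (B)},$$
and
$$q=k-1,\qquad\gamma=\max(\delta/s,\,k-2),\qquad\varepsilon_n=\eta_n^{1/(2+\gamma)} .$$
Throughout, $n$ is large enough, and in particular $\varepsilon_n<1$. We split the sample into two halves.

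For a smooth function $\tau$, let
$$U_\tau=\sum_{\ell\notin\bar\Lambda}\frac{\mathcal F(\tau)(-\ell)}{\mathcal F(g)(\ell)}e_{-\ell}.$$
For bounded $h$ we have $\mathbb E[h(Z)e_{-\ell}(X)]=\mathcal F(h)(\ell)\mathcal F(g)(\ell)$. Hence
$$\mathbb E[h(Z)U_\tau(X)]=\int\tau\,\Pi^\perp h,\qquad\mathbb E|U_\tau(X)|^2\le c_g^{-2}\|\tau\|_{H^\delta}^2. \tag{4.1}$$

**Pilot estimator (first half).** Let $N=\varepsilon_n^{-1/s}$ and $\tau^z(x)=\sum_\ell\vartheta(\ell/N)e_\ell(z-x)$. For each $z\in\{1/n,\dots,n/n\}$, estimate
$$\Phi_N\Pi^\perp f(z)=\mathbb E[YU_{\tau^z}(X)]$$
by the median of $\lceil16\ln n\rceil$ block means. In a fixed finite uniform $\varepsilon_n$-net of $B^s(M)$, choose $\tilde f$ so that $\Phi_N\Pi^\perp\tilde f$ is closest to these estimates in maximum norm. Define
$$\mathcal C=\{h\in B^s(M):\|\Pi^\perp(h-\tilde f)\|_\infty\le C_0\varepsilon_n\},$$
with $C_0$ given by Proposition 6.1.

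**Cumulant estimators (second half).** For bounded real $h$, define functions $A_j[h]$ and numbers $\kappa_j(h,\tau)$ by
$$\frac{e^{th}}{\int e^{th}}=\sum_{j\ge0}A_j[h]\frac{t^j}{j!}\quad(t\text{ near }0),\qquad\kappa_j(h,\tau)=\int\tau\,\Pi^\perp A_j[h].$$
Adding a constant to $h$ does not change $A_j[h]$.

Choose a constant $t_0>0$ so small that, throughout the model, $|\mathbb Ee^{\mathrm itY}|\ge1/2$ on $[-t_0,t_0]$ and $|\int e^{\mathrm itf}|\ge1/2$ for complex $|t|\le2t_0$. On $[-t_0,t_0]$ the characteristic function of $\xi$ cancels in the ratio
$$\Psi(t)=\frac{\mathbb E[U_\tau(X)e^{\mathrm itY}]}{\mathbb Ee^{\mathrm itY}}=\frac{\int\tau\,\Pi^\perp e^{\mathrm itf}}{\int e^{\mathrm itf}}. \tag{4.2}$$
Thus $\kappa_j(f,\tau)=\mathrm i^{-j}\Psi^{(j)}(0)$. For $1\le j\le k$ we define $\hat\kappa_j(\tau)$ as follows.

- Under (A), differentiating the first ratio expresses $\kappa_j(f,\tau)$ as a fixed linear combination of products $\mathbb E[U_\tau(X)Y^{j_0}]\,\mathbb E[Y^{j_1}]\cdots\mathbb E[Y^{j_r}]$, with $j_0+\dots+j_r=j$. Replace the factors by empirical means over disjoint subsamples of size proportional to $n$.
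- Under (B), let $\hat\Psi$ be the empirical version of the first ratio, set to $0$ when its denominator has modulus below $1/4$. Project $\hat\Psi$ in $L^2[-t_0,t_0]$ onto the polynomials of degree at most $\lceil\log_2n\rceil$. Take $\mathrm i^{-j}$ times the $j$th derivative of the projection at $0$.

**Test functions.** Let $\mathcal T$ be the set of smooth real $\tau$ with $\|\tau\|_{q/(q-1)}\le1$ and $\|\tau\|_{H^\delta}\le\varepsilon_n^{-\gamma}$. It defines the norm
$$\|F\|_*=\sup_{\tau\in\mathcal T}\Big|\int F\tau\Big|.$$
Fix $2L+1$ smooth real functions $\beta$ with disjoint supports, each equal to $1$ on some arc. Let $\mathcal G$ be the span of all $\beta T$ and $\beta T\tilde f$, where $T$ is a real trigonometric polynomial of degree at most $3L$.

Take a $1/4$-net of the unit sphere of $(\mathcal G,\|\cdot\|_*)$ with at most $9^{\dim\mathcal G}$ points. For each point $F$ of the net, choose $\tau\in\mathcal T$ with $\int F\tau\ge3/4$. This gives $\tau_1,\dots,\tau_J\in\mathcal T$, with $J$ bounded in terms of $L$ only, such that
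$$\|F\|_*\le2\max_{1\le b\le J}\Big|\int F\tau_b\Big|,\qquad F\in\mathcal G. \tag{4.3}$$
Put also $\tau_0=1$.

**Final estimator.** Let $\hat w$ be the sample variance of $Y$ on the second half, minus $\sigma^2$. Write $\operatorname{var}h=\int h^2-(\int h)^2$ and define
$$\mathcal D(h)=\frac1{\eta_n}\sum_{j=1}^k\sum_{b=0}^J\sum_{\ell\in\mathbb Z}\frac{|\hat\kappa_j(e_\ell\tau_b)-\kappa_j(h,e_\ell\tau_b)|}{\langle\ell\rangle^{\delta+2}\|\tau_b\|_{H^\delta}}+\frac{|\hat w-\operatorname{var}h|}{\eta_n}.$$
The last term is omitted under (B). Almost surely, $\mathcal D$ is finite and continuous on the compact set $\mathcal C$. Let $\hat h$ be a measurable minimizer over $\mathcal C$. With $N_0=n^{1/(2s+2\delta+1)}$, set
$$\hat f_d=\sum_{|\ell|\le N_0,\ \ell\notin\bar\Lambda}\frac{(2\mathrm i\pi\ell)^d}{\mathcal F(g)(\ell)}\Big(\frac1n\sum_{v=1}^nY_ve_{-\ell}(X_v)\Big)e_\ell\;+\;(\Pi\hat h)^{(d)}. \tag{4.4}$$

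## 5 Results

**Theorem 5.1.** *Consider (1.1) under (2.1), with $s>\max(d,1/2)$ and $M>0$. The following bounds hold for $n$ large enough, uniformly over $f\in B^s(M)$ and the admissible laws of $\xi$.*

*(i) Under (A),*
$$\mathbb E\|\hat f_d-f^{(d)}\|_2^2\le C\big(v_n+n^{-s/(2s+\delta)}+n^{-1/(K+2)}\big).$$

*(ii) Under (B),*
$$\mathbb E\|\hat f_d-f^{(d)}\|_2^2\le Cv_n+C(\ln n)^5\big(n^{-s/(2s+\delta)}+n^{-1/(K+3)}\big).$$

*(iii) If $|\ell|>L/2$ for every $\ell\in\Lambda$, then (i) holds with $K$ replaced by $1$, in the bound and in (A), for the estimator built with $\bar\Lambda=\Lambda$ and $k=3$.*

The main step is a stability inequality for the lost component, Proposition 6.5. Its proof shows that two functions with nearly equal cumulants and distant lost components would be locally close to rational functions. An algebraic lemma excludes this.

**Theorem 5.2.** *Consider (1.1) under (2.1), with $\xi\sim N(0,\sigma^2)$, $\sigma>0$, $s>d$ and $M>0$. There is $c>0$ such that, for all $n$ and all estimators $\hat F$,*
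$$\sup_{f\in B^s(M)}\mathbb E\|\hat F-f^{(d)}\|_2^2\ge c\big(v_n+n^{-s/(2s+\delta)}+n^{-1/(K'+2)}\big).$$

**Corollary 5.3.** *Assume (2.1) and $s>\max(d,1/2)$. For Gaussian noise with $\sigma>0$, or for a class (A) containing it, the minimax MISE over $B^s(M)$ has the following exact order.*

| Zero set | Minimax rate |
|---|---|
| $\Lambda=\{\pm m,\dots,\pm Km\}$ | $v_n+n^{-s/(2s+\delta)}+n^{-1/(K+2)}$ |
| $\Lambda\subseteq\{\ell: L/2<\lvert\ell\rvert\le L\}$ | $v_n+n^{-s/(2s+\delta)}+n^{-1/3}$ |
| any finite nonempty $\Lambda$, if $s\le\delta/K$ | $v_n+n^{-s/(2s+\delta)}$ |

*Under (B), the last rate is minimax up to a factor $(\ln n)^5$ when $s\le\delta/(K+1)$.*

The second row shows that the cost is not determined by the number of zeros. Arbitrarily many zeros within one octave give the same rate as a single pair.

For $d=0$ and $s>1/2$, the term $n^{-s/(2s+\delta)}$ is of larger order than $v_n$, so a zero always slows the estimation of $f$. Derivatives may be unaffected. In example (2.2) with $s=2$, the rate for $f$ is $n^{-1/3}$ instead of $n^{-4/9}$, while the rate for $f'$ remains $n^{-2/9}$.

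**Conclusion and perspectives.** Finitely many lost frequencies can be recovered at polynomial rates without knowing the law of $\xi$. The estimator (4.4) depends on $s$ and $M$, and we make no claim about its computational cost. We leave open adaptation, the range $s\le1/2$, and the gaps between Theorems 5.1 and 5.2 in the remaining cases.

## 6 Proofs

The constants $c,C$ may change from line to line. They do not depend on $n$, on $f$ or on the data.

### 6.1 Auxiliary results

**Proposition 6.1.** *For a large enough constant $C_0$, $\mathbb P(f\notin\mathcal C)\le1/n$.*

*Proof.* By (4.1), $YU_{\tau^z}(X)$ has variance at most $CN^{2\delta+1}$. A median of $\lceil16\ln n\rceil$ block means errs by at most $C\sqrt{\ln n/n}$ standard deviations, with probability at least $1-n^{-2}$ [11, Theorem 2]. We have $n^{-1/2}N^\delta\le\eta_n\varepsilon_n^{-\gamma}=\varepsilon_n^2$. So, with probability at least $1-1/n$, all $n$ errors are at most
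$$C\varepsilon_n^{2-1/(2s)}\sqrt{\ln n}\le C\varepsilon_n,$$
because $s>1/2$.

On this event, comparison with a net point near $f$ gives $|\Phi_N\Pi^\perp(\tilde f-f)|\le C\varepsilon_n$ on the grid. This trigonometric polynomial has degree at most $2N=o(n)$, so Bernstein's inequality for its derivative extends the bound to $\mathbb T$. Removing $\Phi_N$ costs at most $CN^{-s}=C\varepsilon_n$. ∎

**Proposition 6.2.** *For $1\le j\le k$ and smooth $\tau$,*
$$\mathbb E|\hat\kappa_j(\tau)-\kappa_j(f,\tau)|^2\le C\eta_n^2\|\tau\|_{H^\delta}^2.$$
*Moreover, $\mathbb E[\mathcal D(f)^2\mid\tilde f]\le C$.*

*Proof.* Assume (A). We have $|Y|\le M+|\xi|$, with $\xi$ independent of $X$. Hence $\mathbb E|U_\tau(X)Y^i|^2\le C\|\tau\|_{H^\delta}^2$ and $\mathbb EY^{2i}\le C$ for $i\le k$. Each product of independent empirical means is therefore unbiased, with variance at most $C\|\tau\|_{H^\delta}^2/n$.

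Assume (B). By (4.2), $\Psi$ extends analytically to $|t|\le2t_0$, where it is bounded by $C\|\tau\|_2$. Let $E_1,E_2$ be the errors of the empirical numerator and denominator. Whether or not the ratio is set to zero,
$$|\hat\Psi-\Psi|\le4|E_1|+4|\Psi||E_2|.$$
So $\mathbb E|\hat\Psi(t)-\Psi(t)|^2\le C\|\tau\|^2_{H^\delta}/n$ on $[-t_0,t_0]$.

The Taylor polynomial $T$ of $\Psi$ of degree $r=\lceil\log_2n\rceil$ is within $C\|\tau\|_2/n$ of $\Psi$ on this interval. The Markov and Nikolskii inequalities give $|Q^{(j)}(0)|\le Cr^{2j+1}\|Q\|_{L^2[-t_0,t_0]}$ for polynomials $Q$ of degree at most $r$. Apply this to the projection of $\hat\Psi-T$.

The last assertion follows from Minkowski's inequality, the bound $\|e_\ell\tau\|_{H^\delta}\le C\langle\ell\rangle^\delta\|\tau\|_{H^\delta}$ and, under (A), $\mathbb E(\hat w-\operatorname{var}f)^2\le C/n$. ∎

**Lemma 6.3.** *Every real $F\in B^s$ satisfies $\|F\|_q\le C(\|F\|_*+\varepsilon_n\|F\|_{B^s})$.*

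*Proof.* Normalize $\|F\|_{B^s}=1$, so that $|F|\le1$. For smooth real $\tau$,
$$\Big|\int F\tau\Big|\le\|F\|_*\max\big(\|\tau\|_{q/(q-1)},\ \varepsilon_n^\gamma\|\tau\|_{H^\delta}\big).$$
Apply the Hahn–Banach theorem on the diagonal of $L^{q/(q-1)}\times H^\delta$. It gives $F=F_1+F_2$ with $\|F_1\|_q\le\|F\|_*$ and $\|F_2\|_{H^{-\delta}}\le\varepsilon_n^\gamma\|F\|_*$.

For $t\in[\varepsilon_n,1]$ take $N=(3/t)^{1/s}$. Since $\gamma\ge\delta/s$,
$$|F|\le t/3+C\mathcal MF_1+|\Phi_NF_2|,\qquad\|\Phi_NF_2\|_2\le C(\varepsilon_n/t)^\gamma\|F\|_* .$$
Consequently
$$|\{|F|>t\}|\le|\{C\mathcal MF_1>t/3\}|+Ct^{-2}(\varepsilon_n/t)^{2\gamma}\|F\|_*^2 .$$
Integrate against $qt^{q-1}dt$. The operator $\mathcal M$ is bounded on $L^q$, and $2\gamma>q-2\ge0$. We obtain
$$\|F\|_q^q\le\varepsilon_n^q+C\|F\|_*^q+C\varepsilon_n^{q-2}\|F\|_*^2\le C(\varepsilon_n+\|F\|_*)^q .\qquad∎$$

In the next lemma, elements of $V$ are viewed as Laurent polynomials in $x=e_m(z)$. They have degree at most $K$ and no constant term.

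**Lemma 6.4.** *Let $\omega\in V\setminus\{0\}$ have degree $p$ in $x$, and let $k\ge\max(K+2,p+3)$. Let $\varphi$ be a rational function of $x$ that is real on an arc of the unit circle. Let $\lambda,r_2,\dots,r_k$ be real, and put $\varphi_1=\varphi+\lambda\omega$. If*
$$H_j:=\omega\sum_{i=0}^{j-1}\varphi_1^i\varphi^{j-1-i}-\sum_{i=2}^j\binom jir_i\varphi^{j-i}\in V,\qquad1\le j\le k,$$
*then $\lambda=0$ and $\varphi$ is constant.*

*Proof.* Suppose that $\varphi$ or $\varphi_1$ has a pole at $\infty$. Let $\nu\ge1$ be the larger order, and let $(\alpha,\alpha_1)\ne(0,0)$ be their coefficients of $x^\nu$ at $\infty$. The numbers $h_j=\sum_{i<j}\alpha_1^i\alpha^{j-1-i}$ satisfy $h_{j+1}=\alpha_1h_j+\alpha^j$. Two consecutive ones cannot vanish, since this would force $\alpha=0$ and then $\alpha_1=0$.

Hence, for some $j\in\{k-1,k\}$, the first term of $H_j$ has a pole at $\infty$ of order $p+(j-1)\nu\ge k-1>K$. The other terms have order at most $(j-2)\nu$. This contradicts $H_j\in V$.

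So $\varphi$ and $\varphi_1$ are finite at $\infty$. Since $\omega$ is not, $\lambda=0$, and the first term of $H_j$ is $j\omega\varphi^{j-1}$. The symmetry $\varphi(1/\bar x)=\overline{\varphi(x)}$ shows that $\varphi$ is also finite at $0$.

Suppose that $\varphi$ is not constant. It then has a pole $x_0\in\mathbb C\setminus\{0\}$. We claim that $r_i=0$ for all $2\le i\le k-2$. Otherwise take the least $i$ with $r_i\neq0$. For $j=i+1$ and $j=i+2$, divide $H_j$ by $j\varphi^{j-i}$ and let $x\to x_0$. Then $\omega\varphi^{i-1}$ tends both to $r_i$ and to $(i+1)r_i/2$, which is impossible for $i\ge2$.

It follows that $\omega\varphi^j\in V$ for $0\le j\le k-3$, and that $\omega\varphi^{k-2}$ has no pole in $\mathbb C\setminus\{0\}$. Each pole of $\varphi$, counted with multiplicity, thus accounts for $k-2$ zeros of $\omega$. But $\omega$ has only $2p\le2k-6$ zeros. So $\varphi$ has a single simple pole, and $\omega$ has at most $k-4$ zeros elsewhere.

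By symmetry this pole lies on the unit circle. The Möbius map $\varphi$ sends the rest of the circle homeomorphically onto $\mathbb R$. Placing roots at the sign changes of $\omega\circ\varphi^{-1}$, we find a nonzero real polynomial $Q$ of degree at most $k-4$ with $\omega Q(\varphi)\ge0$ on the circle. This function is a nonzero element of $V$, so it has mean zero, a contradiction. ∎

**Proposition 6.5.** *There is a constant $C$ such that, whenever $\zeta\ge1$ and $f_1,f_2\in\mathcal C$ satisfy $\mathcal D(f_1),\mathcal D(f_2)\le\zeta$,*
$$\|\Pi(f_1-f_2)\|_\infty\le C\zeta\varepsilon_n .$$

*Proof.* Put $P=\Pi(f_1-f_2)$ and $\mu=\|P\|_\infty$. If the claim fails, there is a sequence of choices of $n$, the data, $\zeta,f_1,f_2$ along which $\zeta\varepsilon_n=o(\mu)$. Limits refer to this sequence, and we pass to subsequences freely. Since $\mu$ is bounded, $\varepsilon_n\to0$ and
$$\zeta\eta_n\le(\zeta\varepsilon_n)^k=o(\mu^j),\qquad j\le k. \tag{6.1}$$

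We may assume $P/\mu\to\omega\in V\setminus\{0\}$. As $\omega$ has at most $2L$ zeros in $\mathbb T$, one of the functions $\beta$ has a support containing none of them. On this support $|P|\ge c\mu$. Fix an open arc $I$ on which $\beta=1$.

The means of $f_1$ and $f_2$ differ by $O(\varepsilon_n)$. Add a constant to $f_1$ to make them equal, which does not change $\mathcal D(f_1)$. Set
$$D=f_1-f_2,\qquad S=f_1+f_2,\qquad\tilde S=2\tilde f+\Pi(S-2\tilde f).$$
By the definition of $\mathcal C$,
$$\|D-P\|_\infty+\|S-\tilde S\|_\infty=O(\varepsilon_n),\qquad\|\tilde S\|_{B^s}=O(1). \tag{6.2}$$

Let $\rho(t)=\int e^{tf_1}/\int e^{tf_2}=\sum_i\rho_it^i/i!$. Then $\rho_0=1$, $\rho_1=0$ and $\rho_2=\int DS=\operatorname{var}f_1-\operatorname{var}f_2$. The $j$th derivative of $e^{tf_1}-\rho(t)e^{tf_2}$ at $t=0$ is
$$\Delta_j=f_1^j-f_2^j-\sum_{i=2}^j\binom ji\rho_if_2^{j-i}=\sum_{i=1}^j\binom ji\Big(\int f_1^{j-i}\Big)\big(A_i[f_1]-A_i[f_2]\big).$$
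Expand a smooth function $\psi$ in its Fourier series and use $\mathcal D(f_1),\mathcal D(f_2)\le\zeta$. For $1\le j\le k$ and $0\le b\le J$ this gives
$$\Big|\int\psi\tau_b\,\Pi^\perp\Delta_j\Big|\le C\zeta\eta_n\|\tau_b\|_{H^\delta}\|\psi\|_{H^{\delta+2}}. \tag{6.3}$$

*Step 1: $S$ is close to a rational function.* Let $R=\Pi\Delta_2+\rho_2$. This is a trigonometric polynomial of degree at most $L$, with $\|R\|_\infty=O(\mu)$. We have
$$D=P+\Pi^\perp\Delta_1,\qquad DS=R+\Pi^\perp\Delta_2, \tag{6.4}$$
and therefore
$$D(PS-R)=P\,\Pi^\perp\Delta_2-R\,\Pi^\perp\Delta_1 .$$

The function $F=\beta P(P\tilde S-R)/\mu^2$ belongs to $\mathcal G$ and is bounded in $B^s$. By (6.2), uniformly on $\mathbb T$,
$$\beta D(PS-R)/\mu^2=(1+o(1))F+O(\varepsilon_n).$$
Integrate this against $\tau_b$, $b\ge1$, and apply (6.3) with $\psi=\beta P/\mu$ and $\psi=\beta R/\mu$. Since $\eta_n\|\tau_b\|_{H^\delta}\le\varepsilon_n^2$, (4.3) yields
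$$\|F\|_*\le o(1)\|F\|_q+C\varepsilon_n+C\zeta\varepsilon_n^2/\mu\le o(1)\|F\|_q+C\varepsilon_n .$$
Lemma 6.3 now gives $\|F\|_q=O(\varepsilon_n)$. Hence $u=S-R/P$ satisfies
$$\|u\|_{L^q(I)}=O(\varepsilon_n)=o(\mu). \tag{6.5}$$

*Step 2: under (A), $\omega$ has no frequency above $L/2$.* Each derivative of $S_0=R/P$ is bounded on $I$, uniformly along the sequence. By (6.4), on $I$,
$$DS^2=Du^2+R^2/P+2S_0\,\Pi^\perp\Delta_2-S_0^2\,\Pi^\perp\Delta_1 .$$
Insert this into the identity
$$4\Delta_3=3DS^2+D^3-12\rho_2f_2-4\rho_3,$$
and integrate against $\psi P$ for a fixed $\psi\in C_c^\infty(I)$. We use four estimates.

- The terms containing $\Pi^\perp\Delta_j$, $j\le3$, are $o(\mu^4)$, by (6.1) and (6.3) with $b=0$.
- The term containing $\rho_2f_2$ is $o(\mu^4)$, because $|\rho_2|\le2\zeta\eta_n$ under (A).
- $\int_I|PDu^2|=o(\mu^4)$, by (6.5).
- $PD^3=P^4+o(\mu^4)$ uniformly, by (6.2).

Thus
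$$G=P^4+3R^2-4P(\Pi\Delta_3+\rho_3)$$
satisfies $\int\psi G=o(\mu^4)$ for every such $\psi$. Now $G$ lies in a fixed finite-dimensional space of trigonometric polynomials, on which restriction to $I$ is injective. So $G/\mu^4\to0$. Only $P^4$ contributes frequencies above $2L$ to $G$. Hence $\omega^4$ has degree at most $2L$, which proves the claim.

Let $p\ge1$ be the degree of $\omega$ in $x=e_m(z)$. Under (A) we have shown that $2p\le K$, so $p\le K-1=k-3$. Under (B), $p\le K=k-3$. In both cases $k\ge\max(K+2,p+3)$.

*Step 3: passage to the limit.* Let $c_0$ minimize $\|f_2-c_0\|_{L^q(I)}$, so that $|c_0|\le M$. Subtract $c_0$ from both $f_1$ and $f_2$. This leaves $D$, $P$, $\rho$ and the $A_j$ unchanged, and (6.3) holds for the new $\Delta_j$.

By (6.2) and (6.5), the new $f_2$ satisfies $\|f_2-T/P\|_{L^q(I)}=o(\mu)$, where $T=(R-P^2)/2-c_0P$ and $R$ is as in Step 1. Put $a=\mu+\|f_2\|_{L^q(I)}$. The Laurent polynomials $T/(\mu a)$ have degree at most $2K$ in $x$ and are bounded in $L^q(I)$. Along a subsequence, therefore, $\mu/a\to\lambda\in[0,1]$ and
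$$f_2/a\to\varphi,\qquad f_1/a\to\varphi_1=\varphi+\lambda\omega\qquad\text{in }L^q(I),$$
where $\varphi$ is rational in $x$ and real on $I$. If $\lambda=0$, the choice of $c_0$ shows that $\varphi$ is at distance $1$ from the constants in $L^q(I)$. So either $\lambda>0$ or $\varphi$ is nonconstant.

For $j\le k=q+1$,
$$\frac{f_1^j-f_2^j}{\mu a^{j-1}}\longrightarrow\omega\sum_{i=0}^{j-1}\varphi_1^i\varphi^{j-1-i}\quad\text{in }L^1(I).$$
Also $\Pi^\perp\Delta_j/(\mu a^{j-1})\to0$ as distributions, by (6.1), (6.3) and $a\ge\mu$.

We argue by induction on $j\ge2$. Suppose that $\rho_i/(\mu a^{i-1})$ has a finite limit $r_i$ for $2\le i<j$. The first formula for $\Delta_j$ shows that $(\Pi\Delta_j+\rho_j)/(\mu a^{j-1})$ converges as a distribution on $I$. It therefore converges in the finite-dimensional space $V\oplus\mathbb R$. Its constant part has a limit $r_j$, and its part in $V$ tends to the function $H_j$ of Lemma 6.4.

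Together with $H_1=\omega$, this gives $H_j\in V$ for all $j\le k$. The identities hold on $I$, hence as identities of rational functions. This contradicts Lemma 6.4. ∎

**Lemma 6.6.** *Let $\xi\sim N(0,1)$, and let $\mathbb P_f$ be the law of $(Y,X)$. If $\|f_1\|_\infty,\|f_2\|_\infty\le1/2$, then*
$$\chi^2(\mathbb P_{f_1},\mathbb P_{f_2})^{1/2}\le C\sum_{j\ge1}\|g\star(f_1^j-f_2^j)\|_2 .$$

*Proof.* Write $e^{yu-u^2/2}=\sum_jc_j(y)u^j$. Cauchy's estimate on $|u|=1$ gives $|c_j(y)|\le e^{|y|+1/2}$. For $\|f\|_\infty\le1/2$, the density of $\mathbb P_f$ with respect to $\mathbb P_0$ is
$$\int e^{yf(z)-f(z)^2/2}g(x-z)\,dz=\sum_{j\ge0}c_j(y)(g\star f^j)(x),$$
and it is at least $e^{-|y|-1}$. The result follows from Minkowski's inequality and $\mathbb Ee^{3|\xi|}<\infty$. ∎

### 6.2 Proofs of the main results

**Proof of Theorem 5.1.** The first term of (4.4) estimates $(\Pi^\perp f)^{(d)}$. Its integrated variance is at most $CN_0^{2d+2\delta+1}/n=Cv_n$. Since $\sum_{|\ell|\ge2N}|\mathcal F(f)(\ell)|^2\le M^2N^{-2s}$ for $N\ge1$, a dyadic summation bounds its integrated squared bias by $CN_0^{-2(s-d)}=Cv_n$.

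On the event $\{f\in\mathcal C\}$ we have $\mathcal D(\hat h)\le\mathcal D(f)$. Apply Proposition 6.5 with $\zeta=\max(1,\mathcal D(f))$. Off this event, $\Pi(\hat h-f)$ is bounded. Differentiation is bounded on $V$, so Propositions 6.1 and 6.2 give
$$\mathbb E\|(\Pi\hat h-\Pi f)^{(d)}\|_2^2\le C\varepsilon_n^2+C/n .$$
Finally, $\varepsilon_n^2=(\eta_n^2)^{1/(2+\gamma)}$ and $1/(2+\gamma)=\min\{s/(2s+\delta),1/k\}$. This proves (i). It also proves (ii), where the power of $\ln n$ is at most $(4k+2)/k\le5$.

For (iii), take $\bar\Lambda=\Lambda$ and $k=3$. Propositions 6.1 and 6.2, Lemma 6.3, Step 1 and the claim of Step 2 do not use the progression structure of $\bar\Lambda$. Step 2 says that $\omega\in V\setminus\{0\}$ has no frequency above $L/2$, which is now impossible. So Proposition 6.5 holds, and we conclude as before. ∎

**Proof of Theorem 5.2.** By rescaling, take $\sigma=1$. We have $\|g\star h\|_2\le\min(C_g\|h\|_{H^{-\delta}},\|h\|_\infty)$, and $g\star h=0$ if the spectrum of $h$ lies in $\Lambda$. Two hypotheses whose one-observation $\chi^2$ divergence is $O(1/n)$ have testing error bounded away from zero. We use this in the two-point bound and in Assouad's lemma [15, Chapter 2]. Below, $c$ is small enough that all hypotheses lie in $B^s(M)$ and are bounded by $1/2$.

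*The term $n^{-1/(K'+2)}$.* Take $m'$ as in the definition of $K'$, and set
$$f_1(z)=\epsilon\cos(2\pi m'z),\qquad f_2(z)=\epsilon\cos\Big(2\pi m'z+\frac{2\pi}{K'+1}\Big).$$
For $j\le K'+1$, the spectrum of $f_1^j$ lies in $\{im':|i|\le K'+1\}$. The shift preserves the coefficients with $i=0$ and $i=\pm(K'+1)$. Hence $g\star(f_1^j-f_2^j)=0$ for these $j$, and Lemma 6.6 gives $\chi^2\le C\epsilon^{2K'+4}$. Choose $\epsilon=cn^{-1/(2K'+4)}$. Since $\|(f_1-f_2)^{(d)}\|_2^2\asymp\epsilon^2$, the bound follows.

*The term $n^{-s/(2s+\delta)}$.* Fix an integer $r\ge1+\delta/s$. For $b\in\mathbb R^r$ let
$$u_b(t)=\cos(2\pi t)+\sum_{i=0}^{r-1}b_i\cos^i(2\pi t),\qquad M_j(p,b)=\frac12\int_0^1\!\!\int_{-1}^1(u_b(t)+py)^j\,dy\,dt .$$
At $(p,b)=(0,0)$, the Jacobian of $(M_1,\dots,M_r)$ in $b$ has entries $j\int_0^1\cos^{i+j-1}(2\pi t)\,dt$. Up to the factors $j$, this is a Gram matrix of linearly independent functions, so it is invertible.

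The implicit function theorem gives $p_0>0$ and a smooth map $b(p)$ on $[-p_0,p_0]$ such that $M_j(p,b(p))=M_j(0,0)$ for $j\le r$. Computing the integral in $y$, we obtain
$$\int_0^1\big[(u_{b(p)}(t)+p)^j-(u_{b(p)}(t)-p)^j\big]dt=2jM_{j-1}(0,0)\,p,\qquad1\le j\le r. \tag{6.6}$$

Take $\ell_0\in\Lambda$ and $P(z)=p_0\cos(2\pi\ell_0z)$. With $N=\lceil n^{1/(4s+2\delta)}\rceil$ and $\epsilon=cN^{-s}$, define
$$f_\pm(z)=\epsilon\big(u_{b(P(z))}(Nz)\pm P(z)\big).$$
These functions lie in $B^s(M)$ by fact 4 of Section 3. By (6.6), for $j\le r$,
$$f_+^j(z)-f_-^j(z)=\epsilon^j\big(2jM_{j-1}(0,0)P(z)+G_j(z,Nz)\big).$$
Here $G_j$ is a fixed smooth function on $\mathbb T^2$ with mean zero in its second variable, and $G_1=0$.

The multiple of $P$ is annihilated by $g$. The function $G_j(z,Nz)$ is a series in the $e_{\ell+N\ell'}$, $\ell'\ne0$, with rapidly decreasing coefficients. Since $\langle\ell+N\ell'\rangle^{-\delta}\le C\langle\ell\rangle^\delta N^{-\delta}$, its $H^{-\delta}$ norm is at most $CN^{-\delta}$. The terms $j>r$ in Lemma 6.6 sum to at most $C\epsilon^{r+1}\le C\epsilon^2N^{-\delta}$. Hence
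$$\chi^2(\mathbb P_{f_+},\mathbb P_{f_-})\le C\epsilon^4N^{-2\delta}\le C/n .$$
Since $f_+-f_-=2\epsilon P$, we have $\|(f_+-f_-)^{(d)}\|_2^2\asymp n^{-s/(2s+\delta)}$, which gives the bound.

*The term $v_n$.* We use Prouhet's sign pattern to give vanishing moments to all odd powers of a bump. Let $r=\lceil\delta\rceil$, and let $\psi_0\ne0$ be smooth, supported in $(0,2^{-r})$, with $0\le\psi_0\le1$. Writing $T_a$ for translation by $a$ on $\mathbb R$, set
$$\psi=\prod_{i=1}^r(\mathrm{Id}-T_{2^{-i}})\psi_0 .$$
This is a signed sum of translates with disjoint supports in $(0,1)$. For odd $j$, therefore, $\psi^j=\prod_i(\mathrm{Id}-T_{2^{-i}})(\psi_0^j)$. Its Fourier transform at $t$ is at most $C|t|^r$ in modulus, uniformly in $j$.

Let $N=\lceil n^{1/(2s+2\delta+1)}\rceil$ and $\psi_{N,i}(z)=\psi(Nz-i)$ for $0\le i<N$. Splitting the frequencies at $N$ gives, for odd $j$,
$$\|\psi_{N,i}^j\|_{H^{-\delta}}^2\le C\sum_{0<|\ell|\le N}|\ell|^{-2\delta}N^{-2}|\ell/N|^{2r}+N^{-2\delta-1}\le CN^{-2\delta-1}.$$
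Consider $f_\theta=cN^{-s}\sum_i\theta_i\psi_{N,i}$ for $\theta\in\{\pm1\}^N$. Changing the sign $\theta_i$ leaves the even powers of $f_\theta$ unchanged. It changes the odd powers by $\pm2(cN^{-s})^j\psi_{N,i}^j$. By Lemma 6.6, neighboring hypotheses have $\chi^2\le CN^{-2s-2\delta-1}\le C/n$.

Each of the $N$ disjoint cells contributes a squared separation of order $N^{-2(s-d)-1}$ for the $d$th derivative. Assouad's lemma gives a lower bound of order $N^{-2(s-d)}\asymp v_n$.

The largest of the three terms is at least a third of their sum, which completes the proof. ∎

**Proof of Corollary 5.3.** Combine Theorems 5.1 and 5.2. In the first row $K'=K$. The second row uses Theorem 5.1(iii) and $K'\ge1$. For the remaining claims, $s/(2s+\delta)\le1/k$ is equivalent to $s\le\delta/(k-2)$. ∎
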